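\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{The Computational Price of Missing Data\\ in Online Time Series Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online prediction of a time series when an adversary chooses both the signal and the observations that are missing. The benchmark is the best autoregressive predictor of order $p$ that fills each gap with its own predictions, and every window of length $d$ contains $p$ consecutive observations. The efficient algorithm of Anava, Hazan and Zeevi has regret $2^{O(d)}\sqrt{T}$, and it was left open whether the dependence on $d$ can be made polynomial. We show that the right dependence is exponential in $\sqrt d$. An improper learner attains regret $2^{O(\sqrt d)}\log T$ in polynomial time. If learning with errors is exponentially hard, then no polynomial time learner attains $2^{o(\sqrt d/\log d)}\,T^{1-c}$ for any $c>0$. Under standard assumptions on noisy parities, we also prove lower bounds for contractive predictors, and for Gaussian signals whose values are missing at random.
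\end{abstract}

\section{Introduction}

A recorded time series often has gaps, because sensors fail, packets are dropped, or patients miss visits. An autoregressive (AR) model predicts each signal from the previous $p$ signals, so it cannot be applied directly when one of them is missing. The usual remedy is to substitute the model's own prediction for the missing signal. The prediction then becomes a polynomial of high degree in the coefficients, and fitting them is no longer a convex problem.

Most work on this problem assumes a Gaussian model and maximizes its likelihood by local search. Anava, Hazan and Zeevi \cite{AHZ15} removed the statistical assumptions. They allowed the signal and the gaps to be arbitrary, provided that every window of length $d$ contains $p$ consecutive observations. Their algorithm is efficient and has regret $2^{O(d)}\sqrt T$ against the best AR predictor in hindsight. This bound says nothing until $T$ is exponential in $d$, and their work left open whether a polynomial dependence on $d$ is possible.

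In this paper we answer that question. We start from the approach of Anava, Hazan, Mannor and Shamir \cite{AHMS13} to ARMA prediction. There, a predictor that feeds on unobserved quantities is unrolled until it depends on observations alone, and the coefficients of the unrolled form are learned as free parameters. We show that with missing data the unrolled form has only $2^{O(\sqrt d)}$ distinct coefficients, and that no efficient learner can do much better than to learn them all.

\subsection{Summary of results}
We give a polynomial time algorithm whose regret under the squared loss is $2^{O(\sqrt d)}\log T$ (Theorem \ref{upper}). This improves the dependence on both $d$ and $T$. We then show that a polynomial time learner with regret $f(d)T^{1-c}$ solves the learning with errors (LWE) problem in dimension $\Theta(\sqrt d/\log d)$ in time $\poly(d f(d))$ (Theorem \ref{lower}). So a polynomial dependence on $d$ is impossible unless LWE is easy. If LWE is exponentially hard, our exponent is optimal up to a factor of $O(\log d)$.

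Two further sets of results concern milder settings. For contractive ARMA predictors, average regret $\delta$ can be reached in time $p^{O(\log(1/\delta))}$ with no restriction on the gaps. This exponent is optimal up to a factor of $O(\log\log(1/\delta))$ (Theorems \ref{arma} and \ref{contr}). For a Gaussian moving average signal whose values are missing at random, efficient learners cannot guarantee polylogarithmic regret (Theorem \ref{mar}). All lower bounds are conditional on the hardness assumptions of Section \ref{sec:assumptions}.

\subsection{Related work}
For complete data, improper learning gives polylogarithmic regret against ARMA models \cite{AHMS13} and against the Kalman filter \cite{TP20,QZ25}. The closest work to ours is \cite{AHZ15}, from which we take the setting and the expansion of the predictor as a sum over walks. That paper gives each of the roughly $2^d$ walks its own coordinate, and obtains efficiency from a kernel. We know of no later improvement of its bound, and of no earlier computational lower bound for this setting.

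In statistics, time series with gaps are fitted by numerical likelihood maximization or by the EM algorithm \cite{DLR77,Jon80,SS82}. These methods are justified when the data are missing at random \cite{Rub76}, but they come with no global running time guarantee. Recent algorithms and computational lower bounds for incomplete Gaussian data \cite{BDGW25,VPHK26} concern gaps that may depend on the hidden values. The gaps in Theorem \ref{mar} depend only on revealed values.

Our reductions use several known ideas. Encoding a hard function as a product of small matrices goes back to \cite{Bar89,KV94}, and lattice problems were used to show that a cosine of a linear form is hard to learn in \cite{SZB21}. Noisy parities underlie hardness results for agnostic learning \cite{FGKP09} and for hidden Markov models \cite{MR05,SKLV18}. Our conversion of a noisy bit into Gaussian data is in the spirit of the rejection kernels of \cite{BBH18}. The difficulty particular to our setting is that there are no free inputs: every revealed value is also a round in which loss is counted.

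\section{Preliminaries and model}

\subsection{Time series with gaps}
Let $X_t$ be the signal at time $t$. We write $o_t=1$ if it is revealed and $o_t=0$ if it is missing. Times $t\le0$ count as revealed, with $X_t=0$. For $\alpha\in\mathbb{R}^p$, the \emph{recursive AR predictor} $\hat X_t(\alpha)$ and the \emph{completed signal} $Z_t$ are defined by
\begin{equation}\label{rec}
\hat X_t(\alpha)=\sum_{i=1}^p\alpha_iZ_{t-i},\qquad Z_t=o_tX_t+(1-o_t)\hat X_t(\alpha).
\end{equation}
We identify a finite sequence with its generating polynomial, and norms of polynomials are norms of their coefficient vectors. If $A(z)=1-\sum_i\alpha_iz^i$, then the coefficient of $z^t$ in $A(z)Z(z)$ is
\begin{equation}\label{resid}
Z_t-\hat X_t(\alpha)=o_t\big(X_t-\hat X_t(\alpha)\big).
\end{equation}

\subsection{The online setting}
In round $t$ the learner announces a prediction $\tilde X_t$. It then learns $o_t$. If $o_t=1$, it sees $X_t$ and pays $(X_t-\tilde X_t)^2$. Its regret after $T$ rounds is
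\[
R_T=\sum_{t=1}^To_t\big(X_t-\tilde X_t\big)^2-\min_{\alpha}\sum_{t=1}^To_t\big(X_t-\hat X_t(\alpha)\big)^2 .
\]
The learner knows $p$, $T$ and the window length $d$ defined below. We call it \emph{efficient} if its total running time is $\poly(d,T)$. Our upper bounds are deterministic and hold for every sequence. Our lower bounds hold for the expected regret of randomized learners.

\subsection{Our assumptions}\label{sec:assumptions}
Section \ref{sec:main} uses the setting of \cite{AHZ15}:
\begin{enumerate}
\item $|X_t|\le1$ for all $t$.
\item The minimum in the regret is over $\alpha\in[-1,1]^p$.
\item For every $t$, the window $\{t-d,\ldots,t-1\}$ contains $p$ consecutive revealed times.
\end{enumerate}

Each lower bound uses one of three hardness assumptions. In each of them an algorithm, which may be non-uniform, receives independent labeled samples. It must distinguish a \emph{planted} case, with a uniformly random secret, from a \emph{null} case, in which the labels are uniform and independent of everything else. To \emph{solve} the problem is to err with probability at most $1/10$ in both cases.

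\begin{enumerate}
\item[H1.] \emph{Learning with errors} \cite{Reg09}. Let $Q$ be a prime in $[n^3,2n^3]$. A sample is $(a,b)$, with $a$ uniform in $\mathbb{Z}_Q^n$ and $b\in[0,1)$. In the planted case $b=\langle a,s\rangle/Q+e \bmod 1$, where $s\in\mathbb{Z}_Q^n$ and $e\sim\mathcal N(0,n^{-4})$. The assumption is that this cannot be solved in time $2^{o(n)}$. The known algorithms are compared in \cite{HKM18}.

\item[H2.] \emph{Sparse parity with noise} \cite{FGKP09,Val15}. Let $k=\lceil\log n\rceil$. A sample is $(x,y)$, with $x$ uniform in $\{0,1\}^n$ and $y\in\{\pm1\}$. In the planted case $\E[y\mid x]=\frac12\prod_{r=1}^k(2x_{j_r}-1)$ for secret distinct indices $j_1,\ldots,j_k$. The assumption is that this cannot be solved in time $n^{o(k)}$.

\item[H3.] \emph{Planted $k$-XOR} \cite{Ale03,FPV18}. A sample is a uniform tuple $(i_1,\ldots,i_k)$ of distinct indices in $[n]$, with a label $y\in\{\pm1\}$. In the planted case $y$ has conditional mean $\frac12s_{i_1}\cdots s_{i_k}$, where $s\in\{\pm1\}^n$. The assumption is that for every sufficiently large constant $k$, every polynomial time algorithm with $n^{k/4}$ samples has advantage $o(1)$. Known efficient algorithms need about $n^{k/2}$ samples.
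\end{enumerate}

\section{Online prediction with missing data}\label{sec:main}

Unrolling (\ref{rec}) expresses the prediction as a sum over backward walks through missing times. The order of the steps of a walk decides whether it appears in the sum, but has no effect on its coefficient or on its endpoint. The learner knows the gaps, so it can sum over all orderings itself. One unknown is then left for each multiset of steps, that is, for each integer partition.

\subsection{The features and their calculation}
A \emph{walk} from $t$ is a sequence of lags $(i_1,\ldots,i_j)\in[p]^j$ with $j\ge1$. It visits the times $t-i_1,\ t-i_1-i_2$, and so on. It is \emph{open} if all the visited times, except possibly the last, are missing. Its \emph{type} is the vector $c\in\mathbb{Z}_{\ge0}^p$ in which $c_i$ counts the steps of length $i$. Put
\[
w(c)=\sum_ii\,c_i,\qquad \alpha^c=\prod_i\alpha_i^{c_i},\qquad \mathcal C=\{c:1\le w(c)\le d\},\qquad N=|\mathcal C| .
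\]
Let $n_t(c)$ be the number of open walks from $t$ of type $c$. We define $\phi_t\in\mathbb{R}^{\mathcal C}$ by
\begin{equation}\label{feat}
\phi_t(c)=n_t(c)\,o_{t-w(c)}\,X_{t-w(c)} .
\end{equation}
Sorting the walks by their last step gives
\begin{equation}\label{dp}
n_t(c)=\sum_{i:\,c_i\ge1}g_t(c-e_i),\qquad g_t(0)=1,\qquad g_t(c)=\big(1-o_{t-w(c)}\big)n_t(c)\quad\text{for } c\ne0 .
\end{equation}
So $\phi_t$ can be computed before round $t$ with $O(pN)$ arithmetic operations.

\subsection{Learning over partitions (AR-VAW)}
Algorithm \ref{alg} runs the Vovk--Azoury--Warmuth forecaster \cite{Vov01,AW01} on these features.

\begin{algorithm}[h!]
\caption{AR-VAW($p,d$)}
\label{alg}
\begin{algorithmic}[1]
\STATE Input: order $p$, window $d$, horizon $T$.
\STATE If $N\ge T$, predict $0$ in all rounds and stop.
\STATE Set $\Sigma\leftarrow I_N$ and $b\leftarrow0$.
\FOR{$t=1$ to $T$}
\STATE Compute $\phi_t$ from (\ref{feat}) and (\ref{dp}).
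\STATE Predict $\tilde X_t=\phi_t^\top(\Sigma+\phi_t\phi_t^\top)^{-1}b$.
\STATE If $X_t$ is revealed, set $\Sigma\leftarrow\Sigma+\phi_t\phi_t^\top$ and $b\leftarrow b+X_t\phi_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Algorithm \ref{alg} is efficient. On every sequence that satisfies Assumptions 1--3, its regret is
\[
R_T\le e^{\pi\sqrt{2d/3}}\Big(1+\log\big(1+4^dT\big)\Big)=2^{O(\sqrt d)}\log(2T).
\]
\end{theorem}

\noindent\textbf{Remark}: With unlimited computation the regret is $O(p(d+\log T))$. Indeed, by Lemma \ref{unroll} the prediction is $d2^d$-Lipschitz in $\alpha$ for the maximum norm. One can therefore run exponential weights on the clipped predictions of a grid of mesh $1/(Td2^d)$. The dependence on $d$ is thus a question about efficient learners.

\begin{proof}
We first bound the regret against all linear functions of $\phi_t$, and then show that these include the recursive AR predictors.

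\noindent\textbf{Step 1}: We use the following guarantee for the forecaster \cite[Theorem 11.8]{CL06}. On any sequence of at most $T$ examples $(\phi_t,X_t)\in\mathbb{R}^N\times[-1,1]$ with $\|\phi_t\|_2\le F$, and for every $u\in\mathbb{R}^N$,
\begin{equation}\label{vaw}
\sum_t(X_t-\tilde X_t)^2-\sum_t(X_t-u^\top\phi_t)^2\le\|u\|_2^2+N\log(1+TF^2).
\end{equation}
When $N<T$, Algorithm \ref{alg} is this forecaster on the subsequence of revealed rounds.

\noindent\textbf{Step 2}: Given $\alpha\in[-1,1]^p$, take $u(c)=\alpha^c$, so that $\|u\|_2^2\le N$. Lemma \ref{unroll} below shows that $u^\top\phi_t=\hat X_t(\alpha)$ and that we may take $F=2^d$. Hence $R_T\le N(1+\log(1+4^dT))$. The same bound holds when $N\ge T$, since predicting $0$ costs at most $T$. Lemma \ref{count} bounds $N$.

As for the running time, $N$ is computed in polynomial time by the usual recurrence for partitions. The loop runs only if $N<T$. Since $p\le N$, each round then takes $O(N^2)$ operations, using rank one updates of the inverse.
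\end{proof}

Two lemmas complete the argument.

\begin{lemma}\label{unroll}
Under Assumptions 1 and 3, we have $\hat X_t(\alpha)=\sum_{c\in\mathcal C}\alpha^c\phi_t(c)$ for every $\alpha$, and $\|\phi_t\|_1<2^d$.
\end{lemma}
\begin{proof}
Substitute (\ref{rec}) into itself until only revealed values remain. This gives
\[
\hat X_t(\alpha)=\sum\alpha_{i_1}\cdots\alpha_{i_j}X_{t-i_1-\cdots-i_j},
\]
where the sum is over the open walks from $t$ that end at a revealed time. Steps of length at most $p$ cannot jump over $p$ consecutive times. By Assumption 3, every open walk therefore has total length at most $d$. A walk of type $c$ has coefficient $\alpha^c$ and ends at $t-w(c)$, so grouping by type proves the identity. There are $2^d-1$ nonempty sequences of positive integers with sum at most $d$, which proves the norm bound.
\end{proof}

\begin{lemma}\label{count}
$N\le e^{\pi\sqrt{2d/3}}$.
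\end{lemma}
\begin{proof}
This is the classical estimate for partitions. For $x>0$,
\[
N\le e^{xd}\sum_{c\in\mathbb{Z}_{\ge0}^p}e^{-xw(c)}\le e^{xd}\prod_{i\ge1}\frac1{1-e^{-xi}}
=\exp\Big(xd+\sum_{j\ge1}\frac1{j(e^{xj}-1)}\Big)\le\exp\Big(xd+\frac{\pi^2}{6x}\Big).
\]
Take $x=\pi/\sqrt{6d}$.
\end{proof}

\subsection{A lower bound for every efficient learner}
The next theorem shows that the square root cannot be improved, even if we accept a much worse dependence on $T$.

\begin{theorem}\label{lower}
Let $c\in(0,1)$ and $f:\mathbb{N}\to[1,\infty)$. Suppose that an efficient learner has expected regret at most $f(d)T^{1-c}$ on every fixed sequence that satisfies Assumptions 1--3. Then LWE in dimension $n$ can be solved in time $\poly(d f(d))$, where $d=\Theta(n^2\log^2n)$.

In particular, $f$ is not polynomially bounded unless LWE can be solved in polynomial time. Under H1, $f$ is not $2^{o(\sqrt d/\log d)}$.
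\end{theorem}

\begin{proof}
We store the secret in $\alpha$ and encode $a$ in the gaps, so that the recursion evaluates $\sin(2\pi\langle a,s\rangle/Q)$ as a product of rotations. The computation is steered by revealed zeros, which the learner can predict perfectly and the AR predictor cannot. We therefore run it at a small scale, where these errors are negligible, and amplify the result inside a final gap. The amplified signal must then return to zero cheaply, along a path that does not disclose the secret.

\medskip\noindent\textbf{Step 1} (the predictor): Let $L=n\lceil\log_2Q\rceil$, and let $x\in\{0,1\}^L$ list the binary digits of the coordinates of $a$. If $x_j$ is the digit of weight $2^l$ in $a_i$, put $\theta_j=2\pi2^ls_i/Q$. Then
\[
v:=\sin\Big(\sum_jx_j\theta_j\Big)=\sin\big(2\pi\langle a,s\rangle/Q\big).
\]
With $\Delta_j=3L+3j$, define
\begin{align*}
D(z)&=(1-z)(1-z^2)(1-z^4),\\
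B(z)&=1-\sum_{j=1}^Lz^{\Delta_j}\big(-z^{-1}\sin\theta_j+\cos\theta_j+z\sin\theta_j\big)+z^{6L+2},
\end{align*}
and define $\alpha$ by $A(z)=1-\sum_i\alpha_iz^i=D(z)B(z^8)$. Its order is $p=48L+23$. The Thue--Morse polynomial $D$ has degree $7$ and coefficients $\pm1$, and the displayed exponents of $B$ are distinct. Hence $\alpha\in[-1,1]^p$. Reading off coefficients gives three facts:
\begin{itemize}
\item[(a)] $\alpha_{8\Delta_j-8}=-\sin\theta_j$, \ $\alpha_{8\Delta_j}=\cos\theta_j$, \ and $\alpha_{8\Delta_j+8}=\sin\theta_j$.
\item[(b)] $\alpha_p=1$.
\item[(c)] $A$ and $D$ agree in all degrees up to $24L$. In particular, $\alpha_8=0$.
\end{itemize}

\noindent\textbf{Step 2} (the data): The amplified signal will follow the polynomial
\[
W(z)=\frac{(1-z^{4L})^3}{D(z)}=\Big(\sum_{i=0}^{4L-1}z^i\Big)\Big(\sum_{i=0}^{2L-1}z^{2i}\Big)\Big(\sum_{i=0}^{L-1}z^{4i}\Big),
\]
which does not depend on the secret. It has degree $12L-7$. For a given total degree, a term from each of the last two factors leaves at most one choice in the first. Therefore
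\[
0\le W_i\le2L^2\quad\text{for all } i,\qquad W_{4L-1}=\sum_{i=0}^{L-1}(2L-2i)=L(L+1).
\]

Let $\kappa=1/(2L^2)$. We turn a sample $(a,b)$ into an \emph{episode} of $H=210L^2$ rounds, with local times $0,\ldots,H-1$. Let $y$ be $\sin(2\pi b)$, rounded away from zero to a multiple of $n^{-2}$. Let $j_1<\cdots<j_r$ be the positions of the ones in $x$, and set
\[
\tau_0=0,\qquad \tau_h=\tau_{h-1}+8\Delta_{j_h}\quad(1\le h\le r),\qquad g=\tau_r+8+p .
\]
The episode is as follows.
\begin{itemize}
\item Time $0$ is revealed, with value $\kappa$.
\item The times $\tau_h$ and $\tau_h+8$ are missing, for $1\le h\le r$.
\item The times $g,\ldots,g+4L-2$ are missing.
\item Time $g+i$ is revealed with value $\kappa yW_i$, for $4L-1\le i\le12L-7$.
\item Every other time is revealed, with value $0$.
\end{itemize}
All values lie in $[-1,1]$. Since $\tau_r\le48L^2$, the last nonzero value occurs no later than $48L^2+60L+24$. So every episode ends with $p$ revealed zeros, and a concatenation of episodes satisfies Assumption 3 with $d=300L^2\ge H+p$.

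\medskip\noindent\textbf{Step 3} (the test): Let $K=\lceil(1000\,d f(d))^{1/c}\rceil$. Run the learner on $K$ episodes, built from $K$ samples, and answer ``planted'' if its total loss is below $K/64$. This takes time $\poly(d f(d))$.

In the null case, consider time $g+4L-1$ of an episode. The learner's prediction there is independent of the current label $b$. The revealed value is $y$ times a number that is at least $1/2$. Each of the events $y\ge1/2$ and $y\le-1/2$ has probability at least $1/3$. So, whatever the past, the loss in this round is at least $1/16$ with probability at least $1/3$. By Azuma's inequality, this happens in at least $K/4$ episodes, except with probability $e^{-K/72}<1/10$.

In the planted case, the expected regret is at most $f(d)(KH)^{1-c}\le K/1000$. Moreover $|y-v|\le2\pi|e|+n^{-2}$. By Lemma \ref{loss} below, the expected loss of $\alpha$ per episode is $O(1/L+L^3n^{-4})=o(1)$. For large $n$ the learner's expected loss is therefore at most $K/640$. By Markov's inequality, the test errs with probability at most $1/10$.

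Finally, $\sqrt d/\log d=\Theta(n)$, which gives the two consequences.
\end{proof}

It remains to follow the predictor through one episode. The $p$ preceding times are revealed zeros, so earlier episodes have no effect.

\begin{lemma}\label{traj}
Let $\Theta_h=\theta_{j_1}+\cdots+\theta_{j_h}$. The completed signal of an episode satisfies
\[
(Z_{\tau_h},Z_{\tau_h+8})=\kappa(\cos\Theta_h,\sin\Theta_h)\quad(0\le h\le r),\qquad Z_{g+i}=\kappa vW_i\quad(0\le i\le4L-2).
\]
\end{lemma}
\begin{proof}
Call $\{\tau_h,\tau_h+8\}$ the $h$th pair. Before time $g$, the completed signal vanishes outside the pairs. The first claim holds for $h=0$. Two pairs that are not consecutive are at distance at least $16\Delta_1-8=48L+40>p$, and $\alpha_8=0$. So the values on pair $h$ depend only on pair $h-1$. By (a), with $\theta=\theta_{j_h}$,
\[
\begin{pmatrix}Z_{\tau_h}\\ Z_{\tau_h+8}\end{pmatrix}
=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}
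\begin{pmatrix}Z_{\tau_{h-1}}\\ Z_{\tau_{h-1}+8}\end{pmatrix},
\]
and the first claim follows by induction.

Among the $p$ times before $g$, only $\tau_r+8=g-p$ can carry a nonzero value. By (b), $Z_g=\kappa v$. For $1\le i\le4L-2$, the nonzero values among the $p$ times before $g+i$ lie in $[g,g+i)$, at distance less than $4L$. By (c), the recursion at these times reads
\[
D(z)\sum_{i=0}^{4L-2}Z_{g+i}z^i\equiv\kappa v\pmod{z^{4L-1}} .
\]
Since $D(z)W(z)\equiv1\pmod{z^{4L}}$, multiplying by $W(z)$ proves the second claim.
\end{proof}

\begin{lemma}\label{loss}
The loss of $\alpha$ on one episode is $O\big(1/L+L^3(y-v)^2\big)$.
\end{lemma}
\begin{proof}
By Lemma \ref{traj},
\[
Z(z)=\kappa P(z)+\kappa vz^gW(z)+\kappa(y-v)z^gW^{\mathrm{tail}}(z).
\]
Here $P$ is supported on the pairs and has $\|P\|_2\le\sqrt{L+1}$. The polynomial $W^{\mathrm{tail}}$ consists of the terms of $W$ of degree at least $4L-1$, so $\|\kappa W^{\mathrm{tail}}\|_2\le\sqrt{12L}$. We have $\|B\|_1\le3L+2\le5L$, and hence $\|A\|_1\le40L$.

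The large middle term is almost annihilated by $A$, whatever the secret. Indeed, $A(z)W(z)=B(z^8)(1-z^{4L})^3$, which has $\ell_1$ norm at most $40L$. Using Young's inequality for the other two terms,
\[
\|AZ\|_2\le40L\Big(\kappa\sqrt{L+1}+\kappa+|y-v|\sqrt{12L}\Big)=O\big(L^{-1/2}+L^{3/2}|y-v|\big).
\]
By (\ref{resid}), the loss is at most $\|AZ\|_2^2$.
\end{proof}

\noindent\textbf{Remark}: The loss of $\alpha$ per episode tends to zero. Theorem \ref{lower} therefore still holds if the learner is compared with any constant multiple of the best loss.

\section{Additional results}\label{sec:add}
The proof of Theorem \ref{lower} uses a predictor that amplifies, and a signal that is far from stochastic. We now remove each of these features in turn.

\subsection{Contractive ARMA predictors with arbitrary gaps}
Define the recursive ARMA predictor by
\[
\hat X_t(\alpha,\beta)=\sum_{i=1}^p\alpha_iZ_{t-i}+\sum_{i=1}^p\beta_i\big(Z_{t-i}-\hat X_{t-i}(\alpha,\beta)\big),
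\]
where $Z_t=o_tX_t+(1-o_t)\hat X_t(\alpha,\beta)$, and $\hat X_t=0$ for $t\le0$. When this recursion contracts, we can truncate it at a fixed depth, as in \cite{AHMS13}. Assumption 3 is then not needed.

\begin{theorem}\label{arma}
Let $\varepsilon\in(0,1)$, $m\ge1$ and $N_m=\binom{2p+m}{m}$. There is a learner that uses $O(N_m^2+mpN_m)$ operations per round and has the following guarantee. For every signal in $[-1,1]$ and every pattern of gaps, its regret against all $(\alpha,\beta)$ with $\|\alpha\|_1+\|\beta\|_1\le1-\varepsilon$ is at most
\[
N_m\Big(1+\log\big(1+(2p+1)^{2m}T\big)\Big)+\frac{2T(1-\varepsilon)^m}{\varepsilon^2}.
\]
\end{theorem}
\begin{proof}
Let $X^0_t=0$, let $X_t^j=0$ for $t\le0$, and define
\[
X_t^j=\sum_{i=1}^p(\alpha_i+\beta_i)o_{t-i}X_{t-i}+\sum_{i=1}^p\big(\alpha_i(1-o_{t-i})-\beta_io_{t-i}\big)X^{j-1}_{t-i}.
\]
The sequence $\hat X$ is the fixed point of this iteration. The first sum is at most $1-\varepsilon$ in absolute value, and the second is a $(1-\varepsilon)$-contraction in the supremum norm. So $|\hat X_t|$ and $|X_t^m|$ are at most $(1-\varepsilon)/\varepsilon$, and $|\hat X_t-X_t^m|\le(1-\varepsilon)^m/\varepsilon$. The two losses thus differ by at most $2(1-\varepsilon)^m/\varepsilon^2$ per round.

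Now $X_t^m$ is a polynomial of degree at most $m$ in the $2p$ unknowns. The recursion computes its $N_m$ coefficients before round $t$, with $O(mpN_m)$ operations per round. By induction their $\ell_1$ norm is at most $(2p+1)^m$. Use these coefficients as features, and apply (\ref{vaw}) with $u$ the vector of monomials in $(\alpha,\beta)$.
\end{proof}

We have $N_m\le\min\{(m+1)^{2p},(2p+1)^m\}$. For fixed $p$ and $\varepsilon$, a depth $m=O(\log T)$ gives regret polylogarithmic in $T$. For fixed $\varepsilon$ and any $p\ge2$, a depth $m=O(\log(1/\delta))$ gives average regret $\delta$, with both the horizon and the total time bounded by $p^{O(\log(1/\delta))}$.

\subsection{Truncation is nearly optimal}

\begin{theorem}\label{contr}
Assume H2. There is a sequence of parameters with $p\to\infty$, $d=p\log^{O(1)}p$ and $\delta=p^{-\Theta(\log\log p)}$ for which the following holds. No learner with total running time
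\[
p^{o(\log(1/\delta)/\log\log(1/\delta))}
\]
guarantees expected regret at most $\delta T$ at some horizon $T\ge d$. This is so even under Assumptions 1 and 3, and against the AR predictors with $\|\alpha\|_1\le1/2$.
\end{theorem}

In particular, regret $\poly(d)T^{1-c}$ is out of reach for efficient learners in this class too. It would give average regret $\delta$ in time $\poly(d/\delta)$.

\begin{proof}
Let $p=12kn$, $\rho=1/(4k)$, and $u_l=3n(2k+l)$ for $1\le l\le2k$. Let $\alpha$ equal $\rho$ at the lags $u_{2r-1}+j_r$ and $u_{2r}-j_r$ for $1\le r\le k$, and zero elsewhere. Then $\|\alpha\|_1=1/2$. Put
\[
\gamma=2^{-k-1}\rho^{2k},\qquad\kappa=\gamma/2,\qquad G=\lceil\log_4(4p/\gamma^2)\rceil,\qquad h_r=u_1+\cdots+u_{2r}.
\]
Given a sample $(x,y)$, let level $2r$ be $\{h_r\}$ for $0\le r\le k$. Let level $2r-1$ be $\{h_{r-1}+u_{2r-1}+j:x_j=1\}$ for $1\le r\le k$. The episode reveals $\kappa$ at time $h_0=0$ and $y$ at time $h_k$. Levels $1,\ldots,2k-1$ are missing, and the other times before $h_k$ are revealed zeros. After $h_k$ come $Gp$ missing times and then $p$ revealed zeros.

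The episode has length $H=p\log^{O(1)}p$, and Assumption 3 holds with $d=H+p$. Set $\delta=\gamma^2/(16H)$. Then $\log(1/\delta)=\Theta(k\log k)$, so the running time in the statement is $n^{o(k)}$.

The distance from a time of level $l-1$ to a time of level $l$ lies in $[u_l-n,u_l+n]$. This interval contains exactly one lag in the support of $\alpha$. Distances within a level are smaller than every such lag, and distances between non-consecutive levels exceed $p$. It follows that
\[
\hat X_{h_k}(\alpha)=\kappa\rho^{2k}\prod_{r=1}^kx_{j_r},
\]
and in the planted case $\E[y\hat X_{h_k}(\alpha)]=\kappa\gamma$.

Summing (\ref{rec}) in absolute value gives $\sum_{t=0}^{h_k}|\hat X_t|\le\frac12\big(\kappa+\sum_{t=0}^{h_k}|\hat X_t|\big)$. So this sum is at most $\kappa$. During the long gap, the bound on $|Z_t|$ halves every $p$ steps, so the final zeros cost at most $p4^{-G}$. The expected loss of $\alpha$ per episode is therefore at most
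\[
1-2\kappa\gamma+2\kappa^2+p4^{-G}\le1-\gamma^2/4 .
\]

Run the learner on $K=\lfloor T/H\rfloor\ge T/(2H)$ episodes, followed by revealed zeros. Clip its predictions to $[-1,1]$, which can only reduce its loss. Consider its average loss at the $K$ times $h_k$, a number in $[0,4]$. In the null case its mean is at least $1$. In the planted case its mean is at most $1-\gamma^2/4+\delta T/K\le1-\gamma^2/8$. Averaging over $O(\gamma^{-4})=n^{o(k)}$ independent runs distinguishes the two cases, contrary to H2.
\end{proof}

\subsection{Gaussian signals that are missing at random}
Now let $X$ be a Gaussian process with mean zero. A \emph{sampling rule} chooses each $o_t$ from the previously revealed data and its own coins. The rule is known to the learner and does not depend on the law of $X$. Such data are missing at random in the sense of \cite{Rub76}, and the rule factors out of the likelihood.

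The benchmark is the conditional mean $\mu_t$ of $X_t$ given the revealed past. The expected regret against it is $\E\sum_to_t(\tilde X_t-\mu_t)^2$. In this subsection we allow exact real arithmetic and Gaussian sampling, and read H3 in that model.

\begin{theorem}\label{mar}
Assume H3, and let $C,c>0$ be constants.
\begin{itemize}
\item[(i)] Consider signals $X_t=\epsilon_t+\sum_{i=1}^q\beta_i\epsilon_{t-i}$ of unit variance, with i.i.d.\ Gaussian noise and $\|\beta\|_1\le1/2$. No learner with running time $\poly(q,T)$ has regret $O(q^CT^{1/30})$ for all such signals and all sampling rules.
\item[(ii)] Consider signals made of $K$ independent records from $\mathcal N(0,\Sigma)$ in $\mathbb{R}^M$, where $I\preceq\Sigma\preceq3MI$, with one sampling rule applied independently to every record. No learner with running time $\poly(M,K)$ has regret $O(M^CK^{1-c})$ for all such signals and rules.
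\end{itemize}
\end{theorem}

\noindent\textbf{Remark}: The hard families contain at most $2^q$ and $2^M$ laws. Exponential weights, with values clipped at $O(\sqrt{\log T})$, has regret $O(q\log T)$ and $O(M\log T)$ on them. The obstacle is again computational.

\begin{proof}
If the gaps ignored the values, products of revealed pairs would be unbiased estimates of the covariances. Our rule keeps sampling each latent quantity until its sufficient statistic is almost zero. This hides the individual covariances, but leaves visible their product along a path.

\medskip\noindent\textbf{Step 1} (the records): Fix a large constant $k$ divisible by $4$, and let $m=n^{k/4}$. Implicit constants may depend on $k$. Let $\rho=n^{-\zeta}$ for a constant $\zeta>0$, and let $R\ge1$ be an integer with $R\rho^{2k+2}\le1/n$. Put $\eta=\rho^{k+1}/(nmR)$. Lemma \ref{succ} supplies an absolute constant $a_0\in(0,1]$ and an integer $J=O(\log n)$. Let $\mathcal G$ be the set of powers of two in $[a_0\eta/2,1]$.

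For a secret $s\in\{\pm1\}^n$, a record is generated from independent latent variables $u_0,\ldots,u_k\sim\mathcal N(0,\rho)$. Its coordinates are
\[
Y_{j,r,i,\omega}=\omega(u_{j-1}-s_iu_j)+\text{noise}\qquad(j\in[k],\ r\in[J],\ i\in[n],\ \omega\in\mathcal G)
\]
in lexicographic order, followed by $U=u_0+\text{noise}$ and $V=u_k+\text{noise}$. All the noise terms are independent standard Gaussians. A record has $M=O(n\log^2n)$ coordinates. Their variances lie in $[1,3]$ and do not depend on $s$.

\medskip\noindent\textbf{Step 2} (the rule): There are $m$ groups of $R$ independent records. For each group, the rule draws a uniform tuple $(i_1,\ldots,i_k)$ of distinct indices. In each record it runs stages $j=1,\ldots,k$.

Stage $j$ starts with $S_j=0$. At step $r$ it reveals one coordinate $Y_{j,r,i_j,\omega}$, and adds $\omega Y_{j,r,i_j,\omega}$ to $S_j$. The first step uses $\omega=1$. Later steps use the element of $\mathcal G$ in $(a_0|S_j|/2,\,a_0|S_j|]$. After each step, the stage \emph{succeeds} and stops if $|S_j|\le\eta$. Otherwise it \emph{fails} if $|S_j|>1$ or $r=J$. After a failure the rest of the record is missing. If all stages succeed, $U$ and $V$ are revealed.

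By Lemma \ref{hard} below, no learner with running time $\poly(n)$ has regret $o(mR\rho^{2k+2})$ for every $s$.

\medskip\noindent\textbf{Step 3} (part (ii)): Take $R=1$ and $\zeta=1/(k+1)$. Then $K=m$ and $mR\rho^{2k+2}=m/n^2$. For large $k$ we have $M^Cm^{1-c}=o(m/n^2)$.

\medskip\noindent\textbf{Step 4} (part (i)): Take $\zeta=3$ and $R=n^{6k+5}$. Choose integers $0\le t_1<\cdots<t_M\le q$ with distinct pairwise differences and $q=O(M^2)$, as constructed in \cite{ET41}. Let $\Phi$ be the correlation matrix of a record. Its off-diagonal entries are at most $2\rho$ in absolute value. Define $\psi(0)=1$, $\psi(t_a-t_b)=\Phi_{ab}$ for $a\neq b$, and $\psi=0$ at all other lags. Then $\sum_{\tau\ne0}|\psi(\tau)|\le2\rho M^2=o(1)$.

So $\psi$ is an autocovariance, whose spectral density is a positive trigonometric polynomial of degree at most $q$. The Fourier coefficients $l_j$ of its logarithm satisfy $\sum_j|l_j|\le-\log(1-2\rho M^2)=o(1)$. The Fej\'er--Riesz factorization represents the corresponding Gaussian process as a moving average with
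\[
1+\sum_{i=1}^q\beta_iz^i=\exp\Big(\sum_{j\ge1}l_jz^j\Big).
\]
Hence $\|\beta\|_1=o(1)$.

Cut time into intervals of length $2q+1$. The values at offsets $t_1,\ldots,t_M$ in different intervals are independent records, up to a known scaling of each coordinate. Apply the rule to them, and leave all other times missing. For large $k$ the horizon is $T=mR(2q+1)\le n^{7k}$, and
\[
q^CT^{1/30}\le n^{3C+7k/30}=o(n^{k/4-1})=o(mR\rho^{2k+2}).\qedhere
\]
\end{proof}

We now prove the three lemmas behind Step 2. Fix the tuple $(i_1,\ldots,i_k)$, and put $\sigma_0=1$, $\sigma_j=s_{i_1}\cdots s_{i_j}$ and $\sigma=\sigma_k$. Let $P_s$ be the law of the revealed part of one record, and let $P_0$ be this law when all $u_j$ are zero. Call a record \emph{good} if all stages succeed and $|U|\ge1$.

\begin{lemma}\label{succ}
For a suitable absolute constant $a_0$ and a suitable $J=O(\log n)$, a record is good with $P_s$-probability at least $50^{-k}/4-o(1)$.
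\end{lemma}
\begin{proof}
There is a constant $C_0$ such that $\sqrt{|1+x|}\le1+x/2-x^2/8+x^3/16+C_0x^4$ for all real $x$. So there is $a_0\in(0,1]$ such that, for a standard Gaussian $\xi$ and $0\le a\le a_0$,
\[
\E\sqrt{|1+a\xi|}\le1-a^2/16 .
\]
Under $P_0$, each step after the first therefore multiplies the conditional mean of $\sqrt{|S_j|}$ by at most $\vartheta=1-a_0^2/64$.

The first step gives $|S_j|\le1/16$ with probability at least $1/25$. Condition on this. By the maximal inequality for nonnegative supermartingales, $|S_j|$ exceeds $1$ with probability at most $1/4$. By Markov's inequality, the stage stays in $\eta<|S_j|\le1$ for all $J$ steps with probability at most $\vartheta^{J-1}/(4\sqrt\eta)$. This is at most $1/4$ for a suitable $J=O(\log(1/\eta))$. So each stage succeeds with probability at least $1/50$, and $P_0(\text{good})\ge50^{-k}/4$.

Given $u$, each revealed coordinate is a shifted standard Gaussian. The chain rule and convexity give $\mathrm{KL}(P_s\|P_0)\le\rho(kJ+1)=o(1)$. Pinsker's inequality finishes the proof.
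\end{proof}

Let $P^{\pm}$ be $P_s$ for a secret with $s_{i_1}=\cdots=s_{i_{k-1}}=1$ and $s_{i_k}=\pm1$.

\begin{lemma}\label{hide}
The law $P^-$ is the image of $P^+$ under negation of $V$. The total variation distance between $P_s$ and $P^\sigma$ is $O(\eta\log n)+n^{-\omega(1)}$. If all stages succeed, then under $P_s$ the conditional law of $V$ given the earlier revealed data is $\mathcal N(\mu,\nu)$, where for large $n$
\[
1\le\nu\le2,\qquad\mu=\nu\sigma\big(\chi U+O(\eta)\big),\qquad\rho^{k+1}/2\le\chi\le J^k\rho^{k+1}.
\]
\end{lemma}
\begin{proof}
Let $w_j\in[1,J]$ be the sum of $\omega^2$ over the steps of stage $j$. Let $e_0,\ldots,e_k$ be the standard basis of $\mathbb{R}^{k+1}$, and put $f_j=e_{j-1}-e_j$. The variables $u'_j=\sigma_ju_j$ are again independent $\mathcal N(0,\rho)$, and $u_{j-1}-s_{i_j}u_j=\sigma_{j-1}f_j^\top u'$. Given $u'$, the likelihood ratio with respect to $P_0$ is $\exp(h^\top u'-\frac12u'^\top\Psi u')$, where
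\[
h=\sum_j\sigma_{j-1}S_jf_j+Ue_0+\sigma Ve_k,\qquad\Psi=\sum_jw_jf_jf_j^\top+e_0e_0^\top+e_ke_k^\top .
\]
Terms that belong to unrevealed coordinates are omitted. Integrating over $u'$ gives
\begin{equation}\label{lik}
\frac{dP_s}{dP_0}=\det(I+\rho\Psi)^{-1/2}\exp\Big(\tfrac12h^\top\Gamma h\Big),\qquad\Gamma=(\rho^{-1}I+\Psi)^{-1}.
\end{equation}
The matrix $\Psi$ does not depend on $s$, and $\|\Gamma\|\le\rho$. The first claim follows from (\ref{lik}) and the symmetry of $P_0$ in $V$.

Compare the vectors $h$ under $P_s$ and under $P^\sigma$, on the same revealed data. If all stages succeed, they differ by $O(\eta)$. If stage $j$ fails, only the term $\sigma_{j-1}S_jf_j$ can be larger than $O(\eta)$. They then differ by $O(\eta)$ up to an overall sign, which does not affect (\ref{lik}). Under either law, all revealed values are at most $\log n$ in absolute value, except with probability $n^{-\omega(1)}$. On this event $\|h\|=O(\log n)$, so the log densities differ by $O(\eta\log n)$. This proves the second claim.

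As a function of $V$, the log density is $-\frac12(1-\Gamma_{kk})V^2+\sigma V(\Gamma_{0k}U+O(\eta))$, up to a constant. This gives $\nu=1/(1-\Gamma_{kk})$ and $\chi=\Gamma_{0k}$. The matrix $\rho^{-1}I+\Psi$ is tridiagonal, with off-diagonal entries $-w_j$. By the cofactor formula,
\[
\Gamma_{0k}=\frac{\rho^{k+1}w_1\cdots w_k}{\det(I+\rho\Psi)} .
\]
Finally, $1\le\det(I+\rho\Psi)\le e^{\rho(2kJ+2)}\le2$ for large $n$.
\end{proof}

\begin{lemma}\label{hard}
Under H3, no learner with running time $\poly(n)$ has regret $o(mR\rho^{2k+2})$ for every $s$.
\end{lemma}
\begin{proof}
We simulate one group of $R$ records from each XOR sample $(i_1,\ldots,i_k,y)$. Write $P^\pm_R$ for the $R$-fold products, and $\bar P$ for their average. The log likelihood ratio of $P_R^+$ to $P_R^-$ is $\lambda=\sum2\mu V/\nu$. The sum is over the records in which $V$ is revealed, and $\mu,\nu$ are computed under $P^+$. Let $\tau$ be $\tanh(\lambda/2)$, clipped to $[-1/2,1/2]$.

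Draw a group from $P_R^+$, which needs no knowledge of $s$. Keep it with probability $1/2+y\tau$, and otherwise negate all its values $V$. This negation changes the sign of $\tau$, so the output has density
\begin{equation}\label{kernel}
1+2y\tau\qquad\text{with respect to }\bar P .
\end{equation}

Under $P_R^+$, given everything except the values $V$, the variable $\lambda$ is $\mathcal N(2\Lambda,4\Lambda)$ with $\Lambda=\sum\mu^2/\nu$. By Lemma \ref{hide} and $R\rho^{2k+2}\le1/n$, we have $\Lambda\le\log^{O(1)}(n)/n$ except with probability $n^{-\omega(1)}$. Hence $|\lambda|\le n^{-1/3}$ except with probability $n^{-\omega(1)}$. By symmetry the same holds under $\bar P$. This has two consequences.
\begin{itemize}
\item[(1)] For either value of $y$, the law (\ref{kernel}) is within $o(1)$ of $\bar P$ in total variation.
\item[(2)] In the planted case, averaging over $y$ gives density $1+\sigma\tau$. Where no clipping occurs, this is the density of $P_R^\sigma$. By Lemma \ref{hide} and the choice of $\eta$, the whole simulated sequence is within $o(1)$ of the true sequence with secret $s$.
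\end{itemize}

Run the learner on the simulated sequence, and choose one of the $mR$ records uniformly. Let $y$ be the label used for its group. If the record is good, let $F=\sign(\tilde VU)$, where $\tilde V$ is the learner's prediction of $V$. Otherwise let $F=0$. Answer ``planted'' with probability $(1+yF)/2$.

Condition on the secret, the tuples, the position of the chosen record and the other groups. By (1), changing $y$ changes the conditional mean of $F$ by $o(1)$. So $\E[yF]=o(1)$ in the null case, and $\E[yF]=\frac12\E[\sigma F]+o(1)$ in the planted case. By (2), we may compute $\E[\sigma F]$ on the true sequence, up to $o(1)$.

On a good record, Lemma \ref{hide} shows that $\mu$ has the sign of $\sigma U$ and that $|\mu|\ge\rho^{k+1}/4$. So on such a record $\sigma F\ne1$ implies $(\tilde V-\mu)^2\ge\rho^{2k+2}/16$. If $\mathcal R$ bounds the regret, then Markov's inequality and Lemma \ref{succ} give
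\[
\E[\sigma F]\ge\frac{50^{-k}}4-\frac{32\,\mathcal R}{mR\rho^{2k+2}}-o(1).
\]
If $\mathcal R=o(mR\rho^{2k+2})$, the test has constant advantage, contrary to H3.
\end{proof}

\section{Conclusion and discussion}
We have shown that efficient competition with the best recursive AR predictor costs $2^{\tilde\Theta(\sqrt d)}$, assuming that LWE is exponentially hard. The upper bound comes from unrolling the recursion and learning one free coefficient for each integer partition. For contractive predictors, unrolling to logarithmic depth is nearly optimal as well. A computational obstacle remains even when the signal is Gaussian and its values are missing at random.

Three questions are left. First, the exponents in our upper and lower bounds differ by a factor of $\log d$ in Section \ref{sec:main}, and by a factor of $\log\log(1/\delta)$ for contractive predictors. Second, our upper bounds use the squared loss, for which the size of the features enters only through a logarithm. We have not treated other convex losses. Third, we made no attempt to optimize the exponent $1/30$ in Theorem \ref{mar}(i). We do not know whether an efficient learner can attain regret $\poly(q)T^{1-c}$ in that setting for some $c>0$.

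\end{document}
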